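\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bI}{\bm{I}}

\title{Edge pursuit with localized comoments: recovering separated Gaussian
regimes with a common unknown covariance in quasi-polynomial time}
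\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge pursuit is proposed as a method to recover all regimes of a Gaussian
mixture whose within-regime covariance is unknown. It uses comoments of
logarithmic order, computed in windows that are defined by the scores found so
far. Consider any number of Gaussian regimes in $\R^d$, with proportions at
least $\alpha$, a common covariance and means in arbitrary position. It is
proved that pairwise Mahalanobis distances of at least
$C\sqrt{\log(1/(\alpha\varepsilon))}$ suffice to assign rows to their regimes
with error probability $\varepsilon$. Sample size and running time are
$(2d)^{O(\log(1/\alpha))}$, times a polynomial in $1/\varepsilon$ and in the
logarithm of a crude bound on the parameters. The separation is optimal up to
the constant $C$, and the exponent matches a known statistical query lower
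bound. Earlier quasi-polynomial methods separated only one pair of regimes, or
restricted the position of the means. The result extends to unequal
covariances that agree within a factor $\kappa$, at the price of a factor
$\kappa^{3/4}$ in the separation and $\sqrt\kappa$ in the exponent. The
constants are large, and the contribution is theoretical.

\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 62H30, 62H25, 68Q32, 90C22
\end{abstract}

% =====================================================================
\section{Introduction}\label{sec:intro}
% =====================================================================

Data collected from a plant, a laboratory or a population often stem from
several regimes, each with its own linear relation between predictors and
responses. If the regime of every row were recorded, one would fit a model per
regime and read off its coefficients. Usually it is not recorded, and the
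regimes have to be found first. The natural distance for that task is the
Mahalanobis distance of the within-regime covariance. That covariance, however,
is hard to estimate before the regimes are known.

Clustering trees approach this circle from the top. They compute a latent
score, cut along it, and start afresh in each part \citep{Eriksson2009}.
\citet{Serneels2026} recently proposed to choose the score by maximizing the
coskewness of the predictor and response blocks. He showed that for two regimes
with a common covariance and unequal proportions, the standardized criterion
returns Fisher's discriminant direction. Related results exist for one-block
skewness and kurtosis \citep{Pena2001,Loperfido2013,Radojicic2025}. For more
regimes, his claim is an improved alignment of leaves with regimes, supported
by simulation, and he suggests criteria of higher order as the next step. This
leaves a basic question open. Which order of comoments, and how much separation,
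are needed to recover \emph{all} of $K$ regimes when the covariance is unknown?

When the covariance is known and the proportions are comparable, a separation
of order $\sqrt{\log K}$ suffices in quasi-polynomial time
\citep{DKS2018,HopkinsLi2018,KSS2018}, and slightly more suffices in polynomial
time \citep{LiuLi2022}. An unknown covariance already raises computational
difficulties for two regimes \citep{Davis2021}. Methods for general mixtures
have running times whose exponent grows at least linearly in $K$
\citep{MoitraValiant2010,Bakshi2020}, and the cumulant reduction of
\citet{DoDao2026} uses orders up to $2K$. For statistical query algorithms, an
exponent linear in $K$ is unavoidable if the proportions may be exponentially
small \citep{DKS2017}. The affine invariant method of \citet{Brubaker2008} runs
in polynomial time, but it needs affinely independent means and a separation
that is polynomial in $K$.

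The closest earlier work assumes a common covariance and a lower bound $\alpha$
on the proportions. \citet{BuhaiSteurer2023} discovered that moments of order
$\log(1/\alpha)$ then reveal the mixture. In quasi-polynomial time, they find a
bipartition that separates at least one pair of regimes. They obtain a complete
clustering when the means are collinear, or when no two means are very far
apart. Their bipartition may cut through the other regimes, so it cannot simply
be iterated. \citet{Anderson2024} cluster all regimes of a sufficiently
separated mixture from $n=d^{O(\log(1/\alpha))}f(1/\alpha)$ rows in time
$n^{O(\log(1/\alpha))}$. Here $f$ does not depend on the dimension $d$, but it
is not claimed to be quasi-polynomial. To the author's knowledge, no method was
known to recover all regimes, for means in arbitrary position, in time
quasi-polynomial in both $d$ and $1/\alpha$.

This paper gives such a method, and it works at the optimal order of
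separation. The method retains one feature of clustering trees: moments are
recomputed locally, in regions defined by earlier scores. It rests on a new
observation. Along any score there is an outermost regime, and a local comoment
around that regime can certify that the score has little within-regime noise.
Because the covariance is shared, the certificate is valid for every regime,
including those in the interior of the data. The certified score improves the
distance that defines the regions, and the process is repeated.

There are two main results. Theorem~\ref{thm:distance} needs no separation. For
a common covariance, it yields a distance that reproduces all Mahalanobis
distances between regime means, up to a constant factor and an additive term of
order $\sqrt{\log(1/\alpha)}$. In that distance, each regime has a radius of the
same order, whatever the dimension. Theorem~\ref{thm:recovery} deduces that all
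regimes are recovered with error $\varepsilon$ at separation
$C\sqrt{\log(1/(\alpha\varepsilon))}$. The cost is
$(2d)^{O(\log(1/\alpha))}$, up to factors for confidence and numerical
precision. Both theorems are proved for regime-specific covariances that agree
within a factor $\kappa$, with explicit dependence on $\kappa$.

The goal is to establish what can be recovered, and at what cost. Edge pursuit
is a different estimator from the twoblock tree, its constants are far too
large for practical use, and no experiments are reported.

Section~\ref{sec:model} states the model. Section~\ref{sec:edge} develops the
edge criterion and Section~\ref{sec:pursuit} the algorithm built on it.
Section~\ref{sec:recovery} derives regime recovery and
Section~\ref{sec:discussion} concludes. All proofs are in
Appendix~\ref{app:proofs}.

% =====================================================================
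\section{The regime model and the working distance}\label{sec:model}
% =====================================================================

Let $\bz\in\R^d$ be a row of the data. It may be a row of the predictor block,
or of the predictor and response blocks side by side. Rows are drawn
independently from
\begin{equation}
\sum_{j=1}^K \pi_j\,\mathcal N(\bmu_j,\bS_j),
\qquad \pi_j\ge\alpha,
\qquad \kappa^{-1}\bS\preceq\bS_j\preceq\bS,
\label{eq:model}
\end{equation}
where $K\ge2$, $\kappa\ge1$ and $\bS$ is positive definite. A common covariance
corresponds to $\kappa=1$. Let $B\ge2$ satisfy $\|\bmu_j\|_2\le B$ and
$B^{-2}\bI\preceq\bS\preceq B^2\bI$. Only $\log B$ will enter the cost. The
numbers $\alpha$, $\kappa$ and $B$ are given. Everything else is unknown,
including $K\le1/\alpha$. The mean shifts and their Mahalanobis lengths are
\[
\bd_{jk}=\bmu_j-\bmu_k,
\qquad
\Delta_{jk}=(\bd_{jk}^\top\bS^{-1}\bd_{jk})^{1/2}.
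\]
Running time counts operations on real numbers, including roots and
exponentials. Three quantities are fixed throughout:
\begin{equation}
r=\lceil\log_2(1/\alpha)\rceil+2,
\qquad
m=\lceil 4\cdot10^6\sqrt\kappa\,r\rceil,
\qquad
D_0=4\,(m/r)^{3/2}.
\label{eq:parameters}
\end{equation}
Thus $r\ge3$, $\alpha\ge4\cdot2^{-r}$ and $D_0=O(\kappa^{3/4})$.

Even with $\bS$ known, the Mahalanobis distance would be a poor tool for
comparing single rows, since it gives a regime a radius of order $\sqrt d$. The
working distance will therefore be a power mean over scores
$\bw^\top\bz$ with within-regime variance at most one on average. To make it
computable, the mean is taken in the relaxed sense of the moment hierarchy
\citep{Lasserre2001}. A \emph{pseudo-expectation} of degree $2l$ is a linear
functional $\pE$ on the polynomials of degree at most $2l$ such that $\pE[1]=1$
and $\pE[h^2]\ge0$ whenever $\deg h\le l$. A function $\|\cdot\|$ on $\R^d$ is
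called \emph{admissible} if
\begin{equation}
\|\be\|^{2r}=\pE\bigl[(\bw^\top\be)^{2r}\bigr]
\qquad\text{and}\qquad
\pE\bigl[(\bw^\top\bS\bw)^r\bigr]\le1
\label{eq:admissible}
\end{equation}
for some pseudo-expectation of degree $2r$ in $\bw$. The zero function is
admissible. Taking convex combinations of $2r$th powers preserves
admissibility.

\begin{lemma}[working distance]\label{lem:norm}
An admissible $\|\cdot\|$ is a seminorm, and
$\|\be\|\le(\be^\top\bS^{-1}\be)^{1/2}$. If
$\bg\sim\mathcal N(\bm0,\bS_j)$, then
\[
\E\|\bg\|^{2r}\le r^r,
\qquad
\E\|\bg\|^{8r}\le(4\sqrt r)^{8r},
\qquad
\Pr\bigl(\|\bg\|\ge\sqrt r+s\bigr)\le e^{-s^2/2}\quad(s\ge0).
\]
In particular, $\Pr(\|\bg\|\ge s)\le e^{-s^2/8}$ for $s\ge2\sqrt r$.
\end{lemma}

Every regime is thus small in an admissible distance. What remains is to make
the mean shifts large. The shortfall is measured by the \emph{distortion}
\begin{equation}
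D=\max_{j\ne k}\ \frac{\Delta_{jk}}{\sqrt r+\|\bd_{jk}\|},
\label{eq:distortion}
\end{equation}
and the aim is to reach $D\le D_0$.

% =====================================================================
\section{An edge-based comoment criterion}\label{sec:edge}
% =====================================================================

\subsection{Why an edge criterion}\label{sec:why}

This subsection is motivation only. Three regimes with a common covariance,
means $-\bmu,\bm0,\bmu$ and proportions $\frac16,\frac23,\frac16$ share all
moments up to order five with a single Gaussian, however large $\bmu$ is. This
is a small case of the construction of \citet{DKS2017}. Neither coskewness nor
cokurtosis can see these regimes, so higher orders are needed.

A higher order does not remove every difficulty. If $K$ regimes lie in a row, a
polynomial of degree about $\log K$ cannot resolve neighbours across the whole
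range. One can zoom in, but inside a smooth window a finely spaced row of
regimes again resembles a single wide regime.

The end of the row is different. There, a regime of proportion at least
$\alpha$ is followed by empty space. Suppose that the nearby regimes occupy an
interval of length of order $\sqrt m$. A Chebyshev polynomial of degree $m$ is
bounded by one on that interval, while its $r$th derivative at the end point is
about $(m^{3/2}/r)^r$. Under a Gaussian law of standard deviation $\sigma$, on
the other hand, $r$ differentiations multiply the $L^2$ norm of such a
polynomial by at most $(\sqrt m/\sigma)^r$. Observing the former growth
therefore proves that $\sigma$ is at most of order $r/m$. Once $m$ is a large
multiple of $r$, the score can be magnified by a large constant and still be
used in the working distance.

\subsection{Objectives}\label{sec:objectives}

Fix an admissible $\|\cdot\|$ and a point $\bc\in\R^d$, called the
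\emph{anchor}. Define an inner and an outer window by
\begin{equation}
\chi(\bz)=\bm1\{\|\bz-\bc\|\le8\sqrt m\},
\qquad
\omega(\bz)=
\begin{cases}
1,&\|\bz-\bc\|\le24\sqrt m,\\
e^{-\|\bz-\bc\|^2/288},&\text{otherwise}.
\end{cases}
\label{eq:windows}
\end{equation}
With $T_m$ the Chebyshev polynomial of the first kind, put
\[
P(t)=T_m\Bigl(1+\frac{t}{32\sqrt m}\Bigr).
\]
Draw fresh rows $\bz_1,\dots,\bz_n$ and $\bz'_1,\dots,\bz'_n$. Write
$\be_i=\bz_i-\bz'_i$, and let $\En$ denote the average over $i$. For the score
$t=\bw^\top\bz-b$, consider
\begin{gather*}
F_0(\bw,b)=\En\bigl[\omega(\bz)\,P(t)^2\bigr],
\qquad
F_1(\bw,b)=\En\bigl[\chi(\bz)\,P^{(r)}(t)^2\bigr],\\
F_2(\bw)=\En\Bigl[\Bigl(\frac{\bw^\top\be}{\sqrt r+\|\be\|}\Bigr)^{2r}\Bigr].
\end{gather*}
These are polynomials in $(\bw,b)$ of degrees at most $2m$, $2m-2r$ and $2r$.
Their coefficients are linear in weighted comoments of order at most $2m$. The
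\emph{edge criterion} is
\begin{equation}
F_0\le4^r,
\qquad
F_1\ge W:=\Bigl(\frac{m^{3/2}}{128\,r}\Bigr)^{2r},
\qquad
F_2\ge10^{-2r}.
\label{eq:criterion}
\end{equation}
The first two conditions ask for a sharp edge near the anchor. The third asks
that the score, once magnified, add something to the working distance.

\subsection{Behaviour under a mixture of regimes}\label{sec:theory}

In this subsection the distance and the anchor are fixed, and probabilities
refer to the $2n$ fresh rows. Put
\[
M=\binom{d+m}{m},
\qquad
\beta_n=\frac{16\,M^2\,49^m}{n\alpha^2}.
\]

\begin{lemma}[weighted comoments]\label{lem:sampling}
Take $n$ independent draws from a mixture. Let one component be a
non-degenerate Gaussian, with proportion $\pi_*\ge\alpha^2$, expectation $\E_*$
and membership indicator $\bm1_*$. Let $u\ge0$ be a fixed function with
$\E_*u^4<\infty$. With probability at least $1-\beta_n$, every polynomial $Q$
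of degree at most $m$ satisfies
\[
\bigl|\En[\bm1_*\,uQ^2]-\pi_*\E_*[uQ^2]\bigr|
\le\tfrac14\,\pi_*\,(\E_*u^4)^{1/4}\,\E_*Q^2 .
\]
\end{lemma}

\begin{proposition}[a sharp edge certifies low noise]\label{prop:sound}
With probability at least $1-2K\beta_n$, the polynomial
\begin{equation}
4(\kappa m)^r\,F_0(\bw,b)-(\bw^\top\bS\bw)^r\,F_1(\bw,b)
\label{eq:sos}
\end{equation}
is a sum of squares of polynomials of degree at most $m$ in $(\bw,b)$.
\end{proposition}

This is the reason for using two windows. A single hard window would cut
through regimes and create edges of its own. With \eqref{eq:windows}, whatever
a regime contributes to the inner window is matched by the weight that its bulk
receives in the outer one.

\begin{proposition}[a distorted distance leaves a sharp edge]\label{prop:complete}
Suppose that $D>D_0$. There are a regime $k$ and a vector $\bw^\ast$ with
$\bw^{\ast\top}\bS\bw^\ast\le1$, depending only on the model and on
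$\|\cdot\|$, with the following property. If $\|\bc-\bmu_k\|\le2\sqrt r$, then
with probability at least $1-33/(n\alpha^2)$ the point
$(\bw^\ast,\bw^{\ast\top}\bmu_k)$ satisfies
\[
F_0\le\tfrac12\,4^r,
\qquad F_1\ge2W,
\qquad F_2\ge2\cdot10^{-2r}.
\]
\end{proposition}

The vector $\bw^\ast$ is Fisher's direction for the most distorted pair, and
$k$ is the outermost regime in that direction. Regime $k$ may be far from the
pair itself. Choosing the \emph{most} distorted pair is what bounds the range
of the score in every window, and hence in the window around $k$.

\subsection{A semidefinite relaxation}\label{sec:sdp}

Criterion \eqref{eq:criterion} is not convex. As in the clustering methods of
\citet{HopkinsLi2018} and \citet{KSS2018}, it is replaced by a moment
relaxation. One seeks a pseudo-expectation of degree $2m$ in $(\bw,b)$ with
\begin{equation}
\pE[F_0]\le4^r,
\qquad
\pE\bigl[h^2(F_1-W)\bigr]\ge0\ \ (\deg h\le r),
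\qquad
\pE[F_2]\ge10^{-2r}.
\label{eq:sdp}
\end{equation}
This is a semidefinite feasibility problem in at most $(d+2)^{2m}$ unknowns. A
solution need not be rounded to a single direction. It directly defines the
\emph{candidate distance}
\begin{equation}
\|\be\|_{\mathrm c}=10^4\,\bigl(\pE[(\bw^\top\be)^{2r}]\bigr)^{1/(2r)}.
\label{eq:candidate}
\end{equation}

\begin{proposition}[progress]\label{prop:progress}
With probability at least $1-(2K+K^2)\beta_n$, every solution of
\eqref{eq:sdp} gives an admissible candidate distance, for which some pair
$j\ne k$ satisfies
\[
\|\bd_{jk}\|_{\mathrm c}\ge50\,\bigl(\sqrt r+\|\bd_{jk}\|\bigr).
\]
\end{proposition}

% =====================================================================
\section{Edge pursuit}\label{sec:pursuit}
% =====================================================================

\subsection{Recursive refinement}

The procedure starts from the zero distance, for which both windows contain all
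the data. In each round, a small sample of rows serves as anchors. If
\eqref{eq:sdp} is solved for one of them, the working distance is updated by
\begin{equation}
\|\be\|^{2r}\ \gets\ (1-4^{-r})\,\|\be\|^{2r}+4^{-r}\,\|\be\|_{\mathrm c}^{2r}.
\label{eq:update}
\end{equation}
The new distance is at least half the candidate, and it loses almost nothing of
the old one. If no anchor yields a solution, the procedure stops. No row is
assigned to a regime at this stage, so an imperfect window in an early round
does no lasting harm.

\subsection{Algorithm and cost}

For a failure probability $\eta\in(0,\frac12)$, set
\begin{equation}
T=\Bigl\lceil\frac{\log(3B^2)}{\alpha^2}\Bigr\rceil,
\qquad
n_0=\Bigl\lceil\frac2\alpha\log\frac{2T}\eta\Bigr\rceil,
\qquad
n=\Bigl\lceil\frac{100\,n_0\,T\,M^2\,49^m}{\alpha^4\eta}\Bigr\rceil .
\label{eq:sizes}
\end{equation}

\begin{algorithm}[htb]
\caption{Edge pursuit.}
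\label{alg:edge}
\begin{algorithmic}[1]
\Require $\alpha,\kappa,B,\eta$ and independent rows from \eqref{eq:model}.
\State Set $\|\cdot\|\gets0$.
\For{at most $T$ rounds}
  \State Draw $n_0$ anchors and $2n$ further rows, all fresh.
  \State For each anchor, run the ellipsoid method on \eqref{eq:sdp}, with the
         step limit given in Appendix~\ref{app:proofs}.
  \State If no solution is found, leave the loop.
  \State Otherwise apply \eqref{eq:candidate} and \eqref{eq:update} to one
         solution.
\EndFor
\State \textbf{return} $\|\cdot\|$, stored as a form of degree $2r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[learning the distance]\label{thm:distance}
Under model \eqref{eq:model}, with probability at least $1-\eta$,
Algorithm~\ref{alg:edge} returns an admissible seminorm such that
\[
\frac{\Delta_{jk}}{D_0}-\sqrt r\ \le\ \|\bd_{jk}\|\ \le\ \Delta_{jk}
\qquad\text{for all } j,k .
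\]
Its sample size and running time are at most
\begin{equation}
(2d)^{O(\sqrt\kappa\,\log(1/\alpha))}\,
\bigl(\eta^{-1}\log B\bigr)^{O(1)},
\label{eq:cost}
\end{equation}
with absolute implied constants.
\end{theorem}

% =====================================================================
\section{Recovering piecewise linear regimes}\label{sec:recovery}
% =====================================================================

Once the distance has been learnt, the regimes can be told apart by ordinary
cuts on linear scores. A \emph{knockout rule} stores one affine score for each
pair of regimes. It compares the first two regimes by the sign of their score,
compares the winner with the third, and so on. Such a rule is an oblique
decision tree of depth $K-1$ with at most $\binom K2$ distinct cuts.

\begin{theorem}[recovery of all regimes]\label{thm:recovery}
There is an absolute constant $C$ with the following property. Let
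$\varepsilon\in(0,\frac12)$, assume model \eqref{eq:model}, and suppose that
\begin{equation}
\Delta_{jk}\ \ge\ C\,\kappa^{3/4}\sqrt{\log\frac1{\alpha\varepsilon}}
\qquad\text{for all } j\ne k.
\label{eq:separation}
\end{equation}
Then an algorithm of cost \eqref{eq:cost}, with $\eta=\varepsilon/3$, returns
with probability at least $1-\varepsilon$ the number $K$ and a knockout rule
such that, after relabelling, a new row from any regime is assigned to that
regime with probability at least $1-\varepsilon$.
\end{theorem}

\begin{corollary}[exact partition and local models]\label{cor:exact}
Let the predictor block follow model \eqref{eq:model}, and let the responses
depend on the predictors and the regime in any way. Consider $N$ further
independent rows, and suppose that \eqref{eq:separation} holds with
$\varepsilon=\eta/(N+1)$, where $\eta\in(0,\frac12)$. With probability at least
$1-\eta$, the knockout rule partitions these rows exactly into their regimes,
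using the predictors alone. Any local model fitted to the parts, such as least
squares or a twoblock model, then equals the fit obtained with known labels.
\end{corollary}

\begin{remark}[the separation]\label{rem:separation}
For $\kappa=1$ the order of \eqref{eq:separation} cannot be improved, even if
all parameters are known. Two equally likely regimes at distance $\Delta$ have
Bayes error $\Pr(\mathcal N(0,1)>\Delta/2)$, which forces $\Delta$ to be of
order $\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon$. For $K=1/\alpha$
equally likely regimes at mutual distance $\Delta$, Fano's inequality bounds the
error from below by $1-(\Delta^2/2+\log2)/\log K$. This forces the order
$\sqrt{\log(1/\alpha)}$.
\end{remark}

\begin{remark}[the exponent]\label{rem:exponent}
\citet{DKKLP2025} show that, for $d$ large in terms of $K$, statistical query
algorithms need complexity $d^{\Omega(\log K)}$ merely to distinguish a single
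Gaussian from certain mixtures of $K$ Gaussians with equal proportions and a
common covariance. For $\kappa=1$, the exponent in \eqref{eq:cost} has the same
order. The lower bound concerns that class of algorithms only.
\end{remark}

% =====================================================================
\section{Discussion and outlook}\label{sec:discussion}
% =====================================================================

For Gaussian regimes with a common covariance, not knowing the covariance costs
only a constant factor in the separation, once quasi-polynomial time is
allowed. Comoments of order $O(\log(1/\alpha))$ suffice for any arrangement of
the means, provided that they are recomputed in windows defined by earlier
scores. Balanced mixtures need no special treatment, since a symmetric mixture
has edges too.

The assumptions mark the limits of the result. Gaussianity is used in the bound
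on derivatives of polynomials, and no robustness to outliers is claimed. The
regimes must differ in their means. Regimes that share a mean and differ only
in slope or covariance are not separated. The routing rule consists of linear
cuts, but it is in general larger than a tree with $K$ leaves.

Two questions stand out. The first is whether the dependence on $\kappa$ is
necessary. It arises because a certificate obtained at one regime is used at
all others. The second is whether a local solver for \eqref{eq:criterion}, such
as a higher-order power method of modest order, would give a useful split for
clustering trees in practice.

% =====================================================================
\appendix
\section{Proofs}\label{app:proofs}
% =====================================================================

Admissibility, the distortion and problem \eqref{eq:sdp} are unchanged when
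$\bz$ is replaced by $\bS^{-1/2}\bz$ and $\bw$ by $\bS^{1/2}\bw$. Except in the
paragraph on the ellipsoid method, it is therefore assumed that $\bS=\bI$.
Expectation within regime $j$ is written $\E_j$. Three classical facts are used.

\begin{itemize}
\item[(a)] If $f$ is $1$-Lipschitz and $\bm\xi$ is a standard Gaussian vector,
then $\Pr(f(\bm\xi)\ge\E f(\bm\xi)+s)\le e^{-s^2/2}$ for $s\ge0$
\citep[Theorem~5.6]{BLM2013}.
\item[(b)] Under a Gaussian law, a polynomial $Q$ of degree at most $l$
satisfies $(\E|Q|^p)^{1/p}\le(p-1)^{l/2}(\E Q^2)^{1/2}$ for $p\ge2$
\citep[Chapter~5]{Janson1997}. With the Cauchy--Schwarz inequality this gives
\begin{equation}
\E[uQ^2]\le3^l\,(\E u^2)^{1/2}\,\E Q^2 .
\label{eq:hyper}
\end{equation}
\item[(c)] One has $|T_m|\le1$ on $[-1,1]$, $|T_m(\pm\cosh\theta)|=\cosh m\theta$,
and $T_m^{(l)}(1)=\prod_{i=0}^{l-1}(m^2-i^2)/(2i+1)$ \citep{Rivlin1990}.
\end{itemize}
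Also, $(2r-1)!!\le r^r$ by the inequality of arithmetic and geometric means.

\paragraph{Proof of Lemma~\ref{lem:norm}.}
The form $\|\be\|^{2r}$ is non-negative and even. Its second derivative in a
direction $\bm a$ is
$2r(2r-1)\,\pE[((\bw^\top\be)^{r-1}\bw^\top\bm a)^2]\ge0$, so it is convex.
Hence $\|\cdot\|$ is the gauge of a symmetric convex set, and is a seminorm.

If $A_1$, $A_2$ and $A_2-A_1$ are non-negative quadratic forms in $\bw$, then
$A_2^r-A_1^r=(A_2-A_1)\sum_{i<r}A_1^iA_2^{r-1-i}$ is a sum of squares. Thus
$\pE[A_1^r]\le\pE[A_2^r]$. Taking $A_1=(\bw^\top\be)^2$ and
$A_2=\|\be\|_2^2\|\bw\|_2^2$ gives $\|\be\|\le\|\be\|_2$. Taking
$A_1=\bw^\top\bS_j\bw$ and $A_2=\|\bw\|_2^2$ gives
\[
\E\|\bg\|^{2r}=(2r-1)!!\ \pE\bigl[(\bw^\top\bS_j\bw)^r\bigr]\le r^r .
\]
The map $\bm\xi\mapsto\|\bS_j^{1/2}\bm\xi\|$ is therefore $1$-Lipschitz with
mean at most $\sqrt r$, and (a) gives the tail bounds. For even $p$,
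integrating the tail gives
$\E(\|\bg\|-\sqrt r)_+^p\le2^{p/2}(p/2)!\le p^{p/2}$. With $p=8r$, the $L^p$
norm of $\|\bg\|$ is at most $\sqrt r+\sqrt{8r}\le4\sqrt r$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:sampling}.}
Assume $\E_*u^4>0$, the other case being trivial. Let $\bm H=(H_1,\dots,H_M)^\top$
be an orthonormal basis, under $\E_*$, of the polynomials of degree at most $m$.
Put $\bm A=\bm1_*u\,\bm H\bm H^\top$. H\"older's inequality and (b) give
\[
\E\|\bm A\|_F^2=\pi_*\sum_{a,a'}\E_*[u^2H_a^2H_{a'}^2]
\le\pi_*M^2\,(\E_*u^4)^{1/2}\,49^m .
\]
Since $\E\|\En\bm A-\E\bm A\|_F^2\le\E\|\bm A\|_F^2/n$, the norm
$\|\En\bm A-\E\bm A\|_F$ exceeds $\frac14\pi_*(\E_*u^4)^{1/4}$ with probability
at most $16M^249^m/(n\pi_*)\le\beta_n$. Evaluating this matrix as a quadratic
form at the coefficient vector of $Q$ gives the claim. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:sound}.}
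Put $\rho_j=\|\bmu_j-\bc\|$, and let
\[
\theta_j=\begin{cases}1,&\rho_j<16\sqrt m,\\ e^{-\rho_j^2/128},&\text{otherwise},\end{cases}
\qquad
u_j(\bz)=\bm1\{\|\bz-\bmu_j\|\le8\sqrt m\}.
\]
Work on the event that Lemma~\ref{lem:sampling} holds in each regime $j$, both
for $u=\chi$ and for $u=u_j$. It has probability at least $1-2K\beta_n$. Let $Q$
be any polynomial of degree at most $m$.

\emph{The inner window.} Suppose that $\rho_j\ge16\sqrt m$. A row $\bmu_j+\bg$
in the inner window has $\|\bg\|\ge\rho_j/2$, so
$\E_j\chi\le e^{-\rho_j^2/32}=\theta_j^4$ by Lemma~\ref{lem:norm}. Also
$3^m\le e^{2m}\le1/\theta_j$. Hence \eqref{eq:hyper} gives
$\E_j[\chi Q^2]\le\theta_j\E_jQ^2$. This bound and $\E_j\chi\le\theta_j^4$ are
trivial when $\theta_j=1$. For every $j$, Lemma~\ref{lem:sampling} now yields
\begin{equation}
\En[\bm1_j\,\chi Q^2]\le2\pi_j\theta_j\,\E_jQ^2 .
\label{eq:inner}
\end{equation}

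\emph{The outer window.} If $u_j(\bz)=1$, then $\|\bz-\bc\|\le24\sqrt m$ when
$\rho_j<16\sqrt m$, and $\|\bz-\bc\|\le\frac32\rho_j$ otherwise. In both cases
$\omega(\bz)\ge\theta_j$. By Lemma~\ref{lem:norm} and \eqref{eq:hyper},
$\E_j[(1-u_j)Q^2]\le3^me^{-4m}\E_jQ^2\le\frac14\E_jQ^2$. Therefore
\begin{equation}
\En[\bm1_j\,\omega Q^2]\ge\theta_j\,\En[\bm1_j\,u_jQ^2]
\ge\tfrac12\pi_j\theta_j\,\E_jQ^2 .
\label{eq:outer}
\end{equation}

\emph{Derivatives.} Expand $Q(\bmu_j+\bS_j^{1/2}\bm\xi)$ in orthonormal Hermite
polynomials of $\bm\xi$, with coefficients $c_a$ for multi-indices $a$. Then
\[
\E_j[\nabla Q^\top\bS_j\nabla Q]=\sum_a|a|\,c_a^2\le m\,\E_jQ^2 .
\]
This is the classical Gaussian Bernstein--Markov inequality
\citep[see][]{EskenazisIvanisvili2020}. Since $\bS_j\succeq\kappa^{-1}\bI$,
applying it $r$ times gives
\begin{equation}
\E_j\|\nabla^rQ\|_F^2\le(\kappa m)^r\,\E_jQ^2,
\label{eq:bernstein}
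\end{equation}
where $\|\nabla^rQ\|_F^2$ sums the squared partial derivatives over all ordered
$r$-tuples of coordinates.

Apply \eqref{eq:inner} to each of these derivatives, then
\eqref{eq:bernstein}, then \eqref{eq:outer}, and sum over $j$. The result is
\[
4(\kappa m)^r\,\En[\omega Q^2]-\En\bigl[\chi\|\nabla^rQ\|_F^2\bigr]\ge0
\]
for all $Q$ of degree at most $m$. The left side is a non-negative quadratic
form in the coefficients of $Q$, hence a sum of squares of linear forms in
them. Substitute $Q(\bz)=P(\bw^\top\bz-b)$. Its coefficients are polynomials of
degree at most $m$ in $(\bw,b)$, and
$\|\nabla^rQ\|_F^2=\|\bw\|_2^{2r}P^{(r)}(t)^2$. This gives \eqref{eq:sos}.
\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:complete}.}
Let the shift $\bd$ attain the maximum in \eqref{eq:distortion}, and put
$\bw=\bw^\ast=\bd/(D\|\bd\|_2)$. Then $\|\bw\|_2=1/D\le1$, and
\begin{equation}
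\bw^\top\bd=\sqrt r+\|\bd\|,
\qquad
|\bw^\top\bd_{jl}|\le\frac{\Delta_{jl}}D\le\sqrt r+\|\bd_{jl}\|
\quad\text{for all }j,l.
\label{eq:range}
\end{equation}
Let $k$ maximize $\bw^\top\bmu_k$, and write $t=\bw^\top(\bz-\bmu_k)$. By
Chebyshev's inequality, an event of probability at least $p$ has sample
frequency at least $p/2$, except with probability $4/(np)$.

\emph{The bound on $F_0$.} Let $I=[-64\sqrt m,0]$. By (c) and
$\cosh\theta\ge1+\theta^2/2$,
\begin{equation}
P(t)^2\le\exp\bigl(\tfrac12m^{3/4}\sqrt{\operatorname{dist}(t,I)}\bigr).
\label{eq:growth}
\end{equation}
Consider a row $\bz=\bmu_j+\bg$. Its score is $t=a+\xi/D$, where
$a=\bw^\top\bd_{jk}\le0$ and $\xi=D\,\bw^\top\bg$ is a centred Gaussian of
variance at most one. By \eqref{eq:range}, the triangle inequality and the
assumption on the anchor, $|a|\le\|\bz-\bc\|+\|\bg\|+3\sqrt r$. Since $r\le m$,
\[
\operatorname{dist}(t,I)\le
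\bigl(\|\bz-\bc\|-32\sqrt m\bigr)_+
+\bigl(\|\bg\|-29\sqrt m\bigr)_+
+|\xi|/D .
\]
The square root is subadditive, so \eqref{eq:growth} is bounded by a product of
three factors, one for each term. For $s\ge29\sqrt m$ one has
$\frac12m^{3/4}\sqrt s\le s^2/300$. Hence the first factor is at most
$1/\omega(\bz)$, and the second is at most
\[
G=\exp\bigl(\bm1\{\|\bg\|>29\sqrt m\}\,\|\bg\|^2/300\bigr).
\]
Because $D>D_0$, the logarithm of the third factor is at most
$\frac14r^{3/4}|\xi|^{1/2}\le(3r+\xi^2)/16$. Thus
\[
\omega(\bz)P(t)^2\le G\,e^{(3r+\xi^2)/16}.
\]
Lemma~\ref{lem:norm} gives $\Pr(G^4>x)\le x^{-75/8}$ for $x>1$, so $\E G^4\le2$.
Also $\E e^{\xi^2/4}\le\sqrt2$. By the Cauchy--Schwarz inequality,
\[
\E_j\bigl[(\omega(\bz)P(t)^2)^2\bigr]\le2e^{3r/8}\le4^r
\]
in every regime. Under the mixture, $\omega P^2$ therefore has mean and
standard deviation at most $2^r$. Except with probability $1/n$, it follows
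that $F_0\le2^{r+1}\le\frac124^r$.

\emph{The bound on $F_1$.} By (c), all derivatives of $P$ at $0$ are
non-negative, so $P^{(r)}$ is non-decreasing on $[0,\infty)$. Moreover,
\[
P^{(r)}(0)\ge\frac{(m^2/2)^r}{(32\sqrt m)^r\,r^r}
=\Bigl(\frac{m^{3/2}}{64\,r}\Bigr)^r=2^r\sqrt W .
\]
Consider the event that a row comes from regime $k$, with $\bw^\top\bg\ge0$ and
$\|\bg\|\le2\sqrt r$. By Lemma~\ref{lem:norm} and Markov's inequality, it has
probability at least $\alpha(\frac12-4^{-r})\ge\alpha/4$. On this event $t\ge0$
and $\chi(\bz)=1$. Except with probability $16/(n\alpha)$, therefore,
$F_1\ge\frac\alpha8\,4^rW\ge2W$.

\emph{The bound on $F_2$.} Consider the event that $(\bz,\bz')$ comes from the
ordered pair of regimes with shift $\bd$, and that $\bg=\be-\bd$ satisfies
$\bw^\top\bg\ge0$ and $\|\bg\|\le4\sqrt r$. Here
$\E\|\bg\|^{2r}\le(2\sqrt r)^{2r}$, so the event has probability at least
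$\alpha^2/4$. On it, \eqref{eq:range} gives
\[
\frac{\bw^\top\be}{\sqrt r+\|\be\|}\ge\frac{\sqrt r+\|\bd\|}{5\sqrt r+\|\bd\|}\ge\frac15 .
\]
Except with probability $16/(n\alpha^2)$, therefore,
$F_2\ge\frac{\alpha^2}8\,5^{-2r}\ge2\cdot10^{-2r}$. The three exceptional
probabilities sum to at most $33/(n\alpha^2)$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:progress}.}
The difference $\be$ follows a mixture of $K^2$ Gaussians with proportions
$\pi_j\pi_k\ge\alpha^2$ and expectations $\E_{jk}$. Put
$u(\be)=(\sqrt r+\|\be\|)^{-2r}$. Work on the event that
Proposition~\ref{prop:sound} holds and that Lemma~\ref{lem:sampling} holds for
$u$ in each of these components. Let $\pE$ solve \eqref{eq:sdp}.

The polynomial $\|\bw\|_2^{2r}$ is a sum of squares of polynomials of degree
$r$. Hence \eqref{eq:sdp} and \eqref{eq:sos} give
\[
W\,\pE\bigl[\|\bw\|_2^{2r}\bigr]\le\pE\bigl[\|\bw\|_2^{2r}F_1\bigr]
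\le4(\kappa m)^r\,\pE[F_0]\le4\,(4\kappa m)^r .
\]
By the definitions of $W$ and $m$, and since $r\ge3$,
\[
\pE\bigl[\|\bw\|_2^{2r}\bigr]\le4\Bigl(\frac{256\sqrt\kappa\,r}m\Bigr)^{2r}
\le\Bigl(\frac{400\sqrt\kappa\,r}m\Bigr)^{2r}\le10^{-8r}.
\]
Replacing $\bw$ by $10^4\bw$ shows that $\|\cdot\|_{\mathrm c}$ is admissible.

In component $(j,k)$, write $\be=\bd_{jk}+\bg$, where $\bg$ is a difference of
two within-regime noise vectors. The triangle inequality gives
$\sqrt r+\|\bd_{jk}\|\le(\sqrt r+\|\be\|)(1+\|\bg\|/\sqrt r)$.
Lemma~\ref{lem:norm}, applied to both distances, and Minkowski's inequality then
yield
\[
(\E_{jk}u^4)^{1/4}\le\Bigl(\frac9{\sqrt r+\|\bd_{jk}\|}\Bigr)^{2r},
\qquad
\E_{jk}\|\be\|_{\mathrm c}^{2r}\le\bigl(\|\bd_{jk}\|_{\mathrm c}+2\sqrt r\bigr)^{2r}.
\]
The matrix $\pE[\bw^{\otimes r}(\bw^{\otimes r})^\top]$ is positive
semidefinite, so $\|\be\|_{\mathrm c}^{2r}$ is a sum of squares of polynomials
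of degree $r$ in $\be$. Apply Lemma~\ref{lem:sampling} and \eqref{eq:hyper} to
each of them, and use $3^r+\frac14\le4^r$. Together with the last constraint in
\eqref{eq:sdp}, this gives
\[
1000^{2r}\le10^{8r}\,\pE[F_2]=\En\bigl[u(\be)\|\be\|_{\mathrm c}^{2r}\bigr]
\le\max_{j,k}\Bigl(18\,\frac{\|\bd_{jk}\|_{\mathrm c}+2\sqrt r}{\sqrt r+\|\bd_{jk}\|}\Bigr)^{2r}.
\]
Since $1000/18-2>50$, the maximizing pair satisfies the stated inequality. In
particular it has $j\ne k$. \hfill$\square$

\paragraph{The ellipsoid method.}
This paragraph uses the original coordinates. The symbol $\Lambda$ denotes
quantities of the form \eqref{eq:cost}, not always the same one. By Markov's
inequality, all $2n$ rows of a round have Euclidean norm at most
$B(1+2n\sqrt d)$, except with probability $1/n$. The coefficients of $F_0$,
$F_1$ and $F_2$ are then at most $2^\Lambda$ in absolute value.

Suppose also that the conclusion of Proposition~\ref{prop:complete} holds. The
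point it provides has Euclidean norm at most $2B^2$. The three inequalities in
\eqref{eq:criterion} therefore hold with a factor $\frac32$ to spare on a cube
of side $2^{-\Lambda}$ around that point. Expectation under the uniform law on
this cube solves \eqref{eq:sdp}.

Expansion in the Legendre polynomials of the cube shows that, for
$\deg h\le m$, the mean of $h^2$ is at least $2^{-\Lambda}$ times the sum of the
squared coefficients of $h$. Both matrices that are required to be positive
semidefinite thus have smallest eigenvalue at least $2^{-\Lambda}$.
Consequently, within the affine space $\pE[1]=1$, the feasible set contains a
ball of radius $2^{-\Lambda}$ whose centre has norm at most $2^\Lambda$.

Feasibility can be tested exactly, and a violated linear constraint found, by
Gaussian elimination. The ellipsoid method \citep[Chapter~3]{GLS1988} therefore
finds a feasible point within $\Lambda$ steps. This is the step limit in
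Algorithm~\ref{alg:edge}. Whether or not the suppositions above hold, any point
that the method returns is exactly feasible.

\paragraph{Proof of Theorem~\ref{thm:distance}.}
Consider a round that starts with an admissible distance, and condition on the
past. Call the round \emph{regular} if the conclusion of
Proposition~\ref{prop:progress} holds for every anchor and, in case $D>D_0$, a
solution is found for some anchor.

If $D>D_0$, let $k$ be the regime in Proposition~\ref{prop:complete}. Each
anchor satisfies $\|\bc-\bmu_k\|\le2\sqrt r$ with probability at least
$\alpha/2$. Hence one of them does, except with probability $\eta/(2T)$. Now
condition on the anchors too. By Propositions~\ref{prop:complete}
and~\ref{prop:progress} and the previous paragraph, the remaining probability of
an irregular round is at most
\[
n_0(2K+K^2)\beta_n+\frac{34}{n\alpha^2}\le\frac{3n_0\beta_n}{\alpha^2}\le\frac\eta{2T}.
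\]
A regular round preserves admissibility. With probability at least $1-\eta$,
therefore, all rounds performed are regular.

On that event, consider the potential
\[
\Phi=\sum_{j<k}\log\Bigl(1+\frac{\|\bd_{jk}\|}{\sqrt r}\Bigr).
\]
It starts at zero. Since $\|\bd_{jk}\|\le\Delta_{jk}\le2B^2$, it never exceeds
$T/2$. After an update, the new distance is at least
$\frac12\|\cdot\|_{\mathrm c}$. By Proposition~\ref{prop:progress}, one term of
$\Phi$ thus grows by at least $\log25$. The new distance is also at least
$(1-4^{-r})^{1/(2r)}$ times the old one, so no term falls by more than
$4^{-r}$. As $\binom K2\,4^{-r}\le\frac1{32}$, each update raises $\Phi$ by at
least $3$.

There are consequently at most $T/6$ updates, and the algorithm ends with a
regular round in which no solution is found. In that round $D\le D_0$, which is
the lower bound of the theorem. The upper bound is in Lemma~\ref{lem:norm}.

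The algorithm uses at most $T(n_0+2n)$ rows and $Tn_0$ runs of the ellipsoid
method. Since $M\le(d+1)^m$, $1/\alpha\le2^m$ and
$m=O(\sqrt\kappa\log(1/\alpha))$, the cost is of the form \eqref{eq:cost}.
\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:recovery}.}
Run Algorithm~\ref{alg:edge} with $\eta=\varepsilon/3$, and suppose that it
succeeds. Put
\[
n_1=\Bigl\lceil\frac1\alpha\log\frac3{\alpha\varepsilon}\Bigr\rceil,
\qquad
s=\sqrt r+\sqrt{2\log(3n_1/\varepsilon)} .
\]
Then $s=O(\sqrt{\log(1/(\alpha\varepsilon))})$. For a sufficiently large
absolute $C$, condition \eqref{eq:separation} gives $\Delta_{jk}\ge7D_0s$, and
hence $\|\bd_{jk}\|>6s$ for $j\ne k$.

Call a row from regime $j$ \emph{typical} if $\|\bz-\bmu_j\|\le s$. By
Lemma~\ref{lem:norm}, a fresh row from any regime is typical except with
probability $\varepsilon/(3n_1)$. Draw $n_1$ fresh rows. Except with probability
$\varepsilon/3+Ke^{-\alpha n_1}\le2\varepsilon/3$, all are typical and every
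regime is represented. Two typical rows are at distance at most $2s$ if they
share a regime, and more than $4s$ otherwise. Thresholding the distances
therefore gives $K$ and one typical representative $\bc_j$ of each regime.

For $j\ne k$, let $\bw_{jk}$ be the gradient of $\|\cdot\|$ at $\bc_j-\bc_k$. It
exists because the form $\|\cdot\|^{2r}$ is positive there. As $\|\cdot\|$ is a
seminorm, $\bw_{kj}=-\bw_{jk}$, $\bw_{jk}^\top(\bc_j-\bc_k)=\|\bc_j-\bc_k\|$ and
$|\bw_{jk}^\top\be|\le\|\be\|$ for all $\be$. Let regime $j$ beat regime $k$ at
$\bz$ when $\bw_{jk}^\top(\bz-\frac12(\bc_j+\bc_k))>0$, with ties broken
arbitrarily. For a typical row from regime $j$, this score is at least
$\frac12\|\bc_j-\bc_k\|-2s>0$ for every $k\ne j$. Regime $j$ then wins all its
comparisons, and the knockout rule returns it. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:exact}.}
Apply Theorem~\ref{thm:recovery} to the predictor block. The probability that
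the algorithm fails, or that one of the $N$ rows is assigned wrongly, is at most
$(N+1)\varepsilon=\eta$. \hfill$\square$

% =====================================================================
\begin{thebibliography}{99}

\bibitem[Anderson et~al.(2024)]{Anderson2024}
Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P.~K., and Steurer, D. (2024).
Dimension reduction via sum-of-squares and improved clustering algorithms for
non-spherical mixtures. arXiv:2411.12438.

\bibitem[Bakshi et~al.(2020)]{Bakshi2020}
Bakshi, A., Diakonikolas, I., Hopkins, S.~B., Kane, D., Karmalkar, S., and
Kothari, P.~K. (2020). Outlier-robust clustering of Gaussians and other
non-spherical mixtures. In \emph{Proc.\ 61st IEEE Symposium on Foundations of
Computer Science}.

\bibitem[Boucheron et~al.(2013)]{BLM2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

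\bibitem[Brubaker and Vempala(2008)]{Brubaker2008}
Brubaker, S.~C. and Vempala, S. (2008). Isotropic PCA and affine-invariant
clustering. In \emph{Proc.\ 49th IEEE Symposium on Foundations of Computer
Science}.

\bibitem[Buhai and Steurer(2023)]{BuhaiSteurer2023}
Buhai, R.-D. and Steurer, D. (2023). Beyond parallel pancakes: quasi-polynomial
time guarantees for non-spherical Gaussian mixtures. In \emph{Proc.\ 36th
Conference on Learning Theory}.

\bibitem[Davis et~al.(2021)]{Davis2021}
Davis, D., D\'iaz, M., and Wang, K. (2021). Clustering a mixture of Gaussians
with unknown covariance. arXiv:2110.01602.

\bibitem[Diakonikolas et~al.(2017)]{DKS2017}
Diakonikolas, I., Kane, D.~M., and Stewart, A. (2017). Statistical query lower
bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. In \emph{Proc.\ 58th IEEE Symposium on Foundations of Computer
Science}.

\bibitem[Diakonikolas et~al.(2018)]{DKS2018}
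Diakonikolas, I., Kane, D.~M., and Stewart, A. (2018). List-decodable robust
mean estimation and learning mixtures of spherical Gaussians. In \emph{Proc.\
50th ACM Symposium on Theory of Computing}.

\bibitem[Diakonikolas et~al.(2025)]{DKKLP2025}
Diakonikolas, I., Kane, D.~M., Karmalkar, S., Lee, J.~C.~H., and Pittas, T.
(2025). On learning parallel pancakes with mostly uniform weights. In
\emph{Proc.\ 42nd International Conference on Machine Learning}.

\bibitem[Do and Dao(2026)]{DoDao2026}
Do, N.~T. and Dao, Q.~H. (2026). Optimal recovery from moments and
polynomial-time density estimation for Gaussian location mixtures.
arXiv:2611.36890.

\bibitem[Eriksson et~al.(2009)]{Eriksson2009}
Eriksson, L., Trygg, J., and Wold, S. (2009). PLS-Trees, a top-down clustering
approach. \emph{Journal of Chemometrics}, 23:569--580.

\bibitem[Eskenazis and Ivanisvili(2020)]{EskenazisIvanisvili2020}
Eskenazis, A. and Ivanisvili, P. (2020). Dimension independent
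Bernstein--Markov inequalities in Gauss space. \emph{Journal of Approximation
Theory}, 253:105377.

\bibitem[Gr\"otschel et~al.(1988)]{GLS1988}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Hopkins and Li(2018)]{HopkinsLi2018}
Hopkins, S.~B. and Li, J. (2018). Mixture models, robustness, and sum of squares
proofs. In \emph{Proc.\ 50th ACM Symposium on Theory of Computing}.

\bibitem[Janson(1997)]{Janson1997}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kothari et~al.(2018)]{KSS2018}
Kothari, P.~K., Steinhardt, J., and Steurer, D. (2018). Robust moment estimation
and improved clustering via sum of squares. In \emph{Proc.\ 50th ACM Symposium
on Theory of Computing}.

\bibitem[Lasserre(2001)]{Lasserre2001}
Lasserre, J.~B. (2001). Global optimization with polynomials and the problem of
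moments. \emph{SIAM Journal on Optimization}, 11:796--817.

\bibitem[Liu and Li(2022)]{LiuLi2022}
Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in
polynomial time. In \emph{Proc.\ 54th ACM Symposium on Theory of Computing}.

\bibitem[Loperfido(2013)]{Loperfido2013}
Loperfido, N. (2013). Skewness and the linear discriminant function.
\emph{Statistics \& Probability Letters}, 83:93--99.

\bibitem[Moitra and Valiant(2010)]{MoitraValiant2010}
Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of
mixtures of Gaussians. In \emph{Proc.\ 51st IEEE Symposium on Foundations of
Computer Science}.

\bibitem[Pe\~na and Prieto(2001)]{Pena2001}
Pe\~na, D. and Prieto, F.~J. (2001). Cluster identification using projections.
\emph{Journal of the American Statistical Association}, 96:1433--1445.

\bibitem[Radojicic et~al.(2025)]{Radojicic2025}
Radojicic, U., Nordhausen, K., and Virta, J. (2025). Unsupervised linear
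discrimination using skewness. arXiv:2508.02412.

\bibitem[Rivlin(1990)]{Rivlin1990}
Rivlin, T.~J. (1990). \emph{Chebyshev Polynomials}. Wiley, second edition.

\bibitem[Serneels(2026)]{Serneels2026}
Serneels, S. (2026). Twoblock clustering trees with coskewness-based dimension
reduction: recovering piecewise multivariate linear regimes. arXiv:2607.20760.

\end{thebibliography}

\end{document}
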